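# Finite-Sample Confidence Bands for Functional Mixed Effects Models with Exchangeable Latent Effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** Simultaneous confidence bands for a functional mixed effects model (FMEM) are usually justified by limit theorems that require moment and smoothness conditions. We construct a band on the observation grid whose coverage is at least nominal for every sample size, grid and visit schedule. It assumes a linear mean and separately exchangeable random effects and errors. It needs no normality, symmetry, moments or smoothness. The band applies to contrasts that are not confounded with the mean of the random effects or errors. For confounded contrasts, we show that any such guarantee forces unbounded bands. For identically distributed subjects with bounded covariates, nondegenerate errors, more than two moments and a grid of at most quasi-polynomial size, our band is asymptotically as narrow as the oracle band around pointwise generalized least squares. The results cover random-slope designs in which no permutation or sign change preserves the error distribution. The constants are explicit but large.

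**Key words and phrases:** Distribution-free inference; exchangeability; functional response; mixed effects; simultaneous confidence band; wild bootstrap.

## 1. Introduction

Longitudinal imaging studies record a curve or an image at a few irregular visits per subject. Zhu et al. (2019) analyzed such data with a functional mixed effects model (FMEM). They estimated the coefficient functions by weighted least squares and calibrated a simultaneous confidence band (SCB) by the wild bootstrap. Their main aim was to justify this inference, and their justification is asymptotic for a fixed distribution. At a given sample size it guarantees nothing. Section 4 shows that, for all large sample sizes, some bounded error distribution reduces the coverage of a nominal 95% wild bootstrap interval below 37%.

We ask whether the structure of the FMEM alone can guarantee coverage. There are three obstacles.

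1. With random slopes and irregular visits, the errors of different subjects have different distributions, so they cannot be permuted.
2. Without moment bounds, no Berry–Esseen theorem applies directly, and even a scalar mean has no useful confidence interval (Bahadur and Savage, 1956).
3. A guarantee should not give up the efficiency gained by weighting.

Bands for functional data have been built from resampling (Park et al., 2018; Cui et al., 2022) and from random field and crossing formulas (Telschow and Schwartzman, 2022; Liebl and Reimherr, 2023; Bastian, 2026). For unknown distributions, their validity is asymptotic. Finite-sample regression tests require the regression errors themselves to have an invariance, such as exchangeability or symmetry (Winkler et al., 2015; Lei and Bickel, 2021; D'Haultfœuille and Tuvaandorj, 2024; Guan, 2024; Spector et al., 2025). Arlot et al. (2010) gave finite-sample regions for a high-dimensional mean under normality or symmetry. Intervals that are both valid in finite samples and asymptotically exact are available when the support or kurtosis has a known bound (Romano and Wolf, 2000; Austern and Mackey, 2022; Derumigny et al., 2025). To our knowledge, no earlier method overcomes all three obstacles in an unbalanced mixed model, even for a scalar response.

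We overcome them by using exchangeability of the *unobserved* effects. Consider a linear estimator, computed from a block of subjects, that is unaffected by a common shift of these effects. Given their values up to cyclic rearrangement, its error has mean zero and takes each possible value with a probability that has a known lower bound. The rare values behind the Bahadur–Savage phenomenon therefore cannot stay hidden in many blocks at once. This leads to a bound on the error of a sign bootstrap that can be computed from the data.

Theorem 1 gives the coverage guarantee under exchangeability, for contrasts that are not confounded with the latent means. Theorem 2 shows that this restriction on the contrast is necessary. Theorem 3 shows that, under the sampling and moment conditions of Section 3.1, the guarantee costs nothing to first order. These results establish what is attainable. The general correction is far too large for studies of a few hundred subjects, and Remark 2 describes a less efficient version that needs no correction.

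## 2. FMEM with Exchangeable Latent Effects

### 2.1 Model Setup

Subject $i=1,\ldots,n$ has $T_i$ visits, each giving a curve on the grid $\mathcal S_0=\{s_1,\ldots,s_M\}$. Stacking the visits, we write

$$
y_i(s)=X_i\beta(s)+u_i(s),\qquad u_i(s)=Z_ib_i(s)+e_i(s). \tag{2.1}
$$

Here $X_i$ is $T_i\times p_x$, $Z_i$ is $T_i\times p_z$, and $e_i(s)=(e_{i1}(s),\ldots,e_{iT_i}(s))^T$. The curve $e_{ij}$ contains both the smooth visit-level deviation and the measurement error. We call the $b_i$ and $e_{ij}$ the *latent curves*, and $\{(T_i,X_i,Z_i)\}$ the *design*.

The target is $\theta(s)=c^T\beta(s)$. Throughout, $\|\cdot\|$ denotes the largest absolute entry, so $\|f\|=\max_{s\in\mathcal S_0}|f(s)|$ for a curve.

We call $c$ *confounded* in a set $I$ of subjects if there are vectors $v,\mu$ and a scalar $\nu$ such that

$$
X_iv=Z_i\mu+\nu\mathbf 1\quad\text{for all } i\in I,\qquad c^Tv\ne0. \tag{2.2}
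$$

Let $\bar X_i=(X_i,Z_i,\mathbf 1)$ and $\bar c=(c^T,0^T,0)^T$. Then $c$ is unconfounded in $I$ exactly when $\bar c$ lies in the span of the rows of the $\bar X_i$, $i\in I$.

Usually $X_i$ contains the constant and the columns of $Z_i$, and the stacked design has full rank. In that case, a coefficient is unconfounded exactly when it is neither the intercept nor the mean of a random effect.

**Remark 1:** Applying a fixed linear smoother to every curve preserves (2.1) and the exchangeability assumed below. The curves may therefore be smoothed first, with $\mathcal S_0$ taken to be the evaluation grid. The target is then the smoothed coefficient function. We make no claim about smoothing bias.

### 2.2 Inference Procedure

The procedure has four steps.

**Step (I): Estimate weights from a pilot sample.** Using subjects $1,\ldots,n_0$, compute ordinary least squares residuals $\hat u_i(s)$. At each $s$, minimize

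$$
\sum_{i\le n_0}\big|\hat u_i(s)\hat u_i(s)^T-Z_iAZ_i^T-aI_{T_i}\big|_F^2
$$

over symmetric $A$ and real $a$, where $|\cdot|_F$ is the Frobenius norm. This is the criterion of Zhu et al. (2019), restricted to a single location. For every subject, let $\hat V_i(s)$ be $Z_i\hat A(s)Z_i^T+\hat a(s)I_{T_i}$, with eigenvalues below $1/n$ raised to $1/n$.

**Step (II): Estimate $\theta$ in blocks.** Divide the remaining subjects into disjoint blocks, and discard any block in which $c$ is confounded. Denote the retained blocks by $I_1,\ldots,I_K$. If none remains, report an infinite band. With $+$ denoting the Moore–Penrose inverse, set

$$
\hat\theta_k(s)=\bar c^T\Big\{\sum_{i\in I_k}\bar X_i^T\hat V_i(s)^{-1}\bar X_i\Big\}^{+}\sum_{i\in I_k}\bar X_i^T\hat V_i(s)^{-1}y_i(s).
$$

This estimator is linear in the curves of its block. For any functions $\beta,\mu,\nu$, it satisfies

$$
y_i=X_i\beta+Z_i\mu+\nu\mathbf 1\ \text{ for all } i\in I_k
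\quad\Longrightarrow\quad \hat\theta_k=c^T\beta. \tag{2.3}
$$

**Step (III): Average the blocks.** Compute

$$
\hat\theta=\frac1K\sum_{k=1}^K\hat\theta_k,\qquad
\hat D_k=\hat\theta_k-\hat\theta,\qquad
\hat\Theta=\Big(\sum_{k=1}^K\|\hat D_k\|^3\Big)^{1/3}.
$$

**Step (IV): Resample signs and add a correction.** Suppose block $k$ has $m_k$ subjects and $N_k$ curves. For $\delta\in(0,1)$, put

$$
d=\max_k m_kN_k,\qquad L=\lceil 8d\log(1/\delta)\rceil,\qquad
\lambda=2L^{2/3}+\frac{\log(2M/\delta^2)}{(2\delta)^{1/3}}. \tag{2.4}
$$

Let $\epsilon_1,\ldots,\epsilon_K$ be independent uniform signs, and let $P_\epsilon$ and $E_\epsilon$ refer to these signs alone. Define

$$
R^{\pm}_\epsilon=\frac{\big\|\sum_k\epsilon_k\hat D_k\big\|\pm\lambda\hat\Theta}
{K\mp\big(\big|\sum_k\epsilon_k\big|+\lambda K^{1/3}\big)}, \tag{2.5}
$$

with $R^+_\epsilon=\infty$ if its denominator is not positive. Let

$$
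r^\pm(\gamma)=\inf\{r:P_\epsilon(R^\pm_\epsilon\le r)\ge\gamma\}.
$$

For $\delta<\alpha/4$, the proposed SCB is

$$
\hat\theta(s)\pm\hat r,\quad s\in\mathcal S_0,\qquad\text{where } \hat r=r^+(1-\alpha+4\delta). \tag{2.6}
$$

Inference from block estimators follows Ibragimov and Müller (2010) and Canay et al. (2017). The adjustment for centering at $\hat\theta$ is related to that of Arlot et al. (2010). The new ingredient is the correction $\lambda\hat\Theta$, whose multiplier depends only on block sizes, $M$ and $\delta$.

### 2.3 Computational Complexity

For bounded $T_i$, $p_x$ and $p_z$, Steps (I)–(III) take $O(nM)$ operations. No covariance between locations is estimated.

In Step (IV), one may draw $Q$ sign vectors and replace $r^+(\gamma)$ by the $\lceil\gamma(Q+1)\rceil$-th smallest value of $R^+_\epsilon$, taken to be infinite if that index exceeds $Q$. This takes $O(QKM)$ operations. The Appendix shows that the coverage guarantee is preserved for every $Q$.

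## 3. Theoretical Results

### 3.1 Assumptions

The coverage guarantee uses only the first assumption.

(A.1) Given the design, the joint distribution of the latent curves is unchanged when the $b_i$ are permuted among subjects, and when the $e_{ij}$ are permuted among all visits of all subjects.

(A.2) The $(T_i,X_i,Z_i)$ are independent draws from a fixed distribution with bounded support, and $E(X_i^TX_i)$ is nonsingular. The constant and the columns of $Z_i$ are among the columns of $X_i$. The vector $c\neq0$ vanishes at those columns.

(A.3) The $b_i$ are i.i.d., the $e_{ij}$ are i.i.d., and the two families and the design are independent. The latent curves have mean zero, and their distributions may depend on $n$. Uniformly in $n$ and $s$, $\operatorname{var}\{b_i(s)\}$ and $\operatorname{var}\{e_{ij}(s)\}$ are bounded, and the latter is bounded away from zero.

(A.4) For some $q\in(2,3]$ and $C<\infty$,

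$$
\log M+E\|b_i\|^q+E\|e_{ij}\|^q\le C(\log n)^C .
$$

Assumption (A.3) implies (A.1), but (A.1) requires neither independence nor the existence of a mean. None of the assumptions restricts the correlation between locations, and the variance components need not be identifiable.

### 3.2 Finite-Sample Properties of the Inference Procedure

The proofs of the theorems are in the Appendix. The first theorem bounds the bootstrap error on both sides.

**Theorem 1.** *Assume (A.1). Let the blocks and the linear estimators $\hat\theta_k$ be chosen in any way from the design and pilot data, subject to (2.3). The following hold for all $n$, $M$ and $\gamma,\delta\in(0,1)$, conditionally on the design.*

*(i) We have*

$$
P\{\|\hat\theta-\theta\|\le r^+(\gamma)\}\ge\gamma-4\delta,\qquad
P\{\|\hat\theta-\theta\|< r^-(\gamma)\}\le\gamma+4\delta .
$$

*In particular, (2.6) covers $\theta$ on all of $\mathcal S_0$ with probability at least $1-\alpha$.*

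*(ii) If the joint distribution of the errors $\hat\theta_k-\theta$ is invariant under separate sign changes, the same inequalities hold with $\lambda=\delta=0$.*

Part (i) is the main result, while part (ii) is the classical randomization argument. The two bounds in (i) are both computable. Their difference therefore shows, for the data at hand, how conservative the band can be.

The estimators in Theorem 1 may combine different locations, so weighting in a wavelet or spline basis is allowed. Several contrasts can be handled together by stacking them and enlarging $M$. Inverting the resulting band gives a finite-sample global test of the corresponding linear hypothesis.

**Remark 2:** In some designs, part (ii) can be used under (A.1) alone. Pair subjects $i,i'$ with equally many visits, and let $\Pi$ project onto the orthogonal complement of the columns of $Z_i-Z_{i'}$. Then

$$
\Pi(y_i-y_{i'})=\Pi(X_i-X_{i'})\beta+\Pi Z_i(b_i-b_{i'})+\Pi(e_i-e_{i'}).
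$$

Exchanging the latent curves of the pair reverses the sign of the error. Block estimators built from these differences therefore need no correction, provided $\theta$ remains estimable. The projection resembles the augmentation of Guan (2024). It generally loses information, and in the last example of Section 4 it removes all the data.

The next theorem adapts the argument of Bahadur and Savage (1956) to confounded contrasts.

**Theorem 2.** *Fix a design in which $c$ is confounded in the full sample. Let $\mathcal P$ consist of the models (2.1) with arbitrary $\beta$ and with independent i.i.d. families of latent curves having mean zero and finite moments of all orders. Suppose a band has coverage at least $1-\alpha$ throughout $\mathcal P$. Then, under every model in $\mathcal P$, its upper limit equals $+\infty$ at all grid points with probability at least $1-\alpha$.*

### 3.3 Asymptotics of the Inference Procedure

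Let $V_i(s)$ be the covariance matrix of $u_i(s)$ given the design. Our benchmark is the full-sample estimator

$$
\theta^*(s)=c^T\Big\{\sum_{i=1}^nX_i^TV_i(s)^{-1}X_i\Big\}^{-1}\sum_{i=1}^nX_i^TV_i(s)^{-1}y_i(s).
$$

For smoothed curves, it is the counterpart of the refined estimator of Zhu et al. (2019) with known variance components. Let $r^*$ be the $1-\alpha$ quantile of $\|\theta^*-\theta\|$. Constructing the oracle band $\theta^*\pm r^*$ requires knowledge of the latent distributions.

**Theorem 3.** *Assume (A.2)–(A.4). Apply Steps (I)–(IV) with $n_0=\lceil\sqrt n\rceil$, with $\delta=\alpha/(5\log n)$, and with consecutive complete blocks of $m=\lceil\exp(\sqrt{\log n})\rceil$ subjects. As $n\to\infty$,*

*(i) $\sqrt n\,\|\hat\theta-\theta^*\|\to0$ in probability;*

*(ii) $\hat r/r^*\to1$ in probability;*

*(iii) the coverage probability of (2.6) tends to $1-\alpha$.*

The tuning uses no feature of the unknown distributions. For the designs in (A.2), the three theorems give a dichotomy. The intercept and the means of the random effects have no useful distribution-free band. Every other coefficient has one, and under (A.3)–(A.4) it matches the oracle band to first order. The comparison is with pointwise generalized least squares; we do not claim that this benchmark is optimal among all estimators.

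## 4. Examples

**Example 1: White-matter development.** Zhu et al. (2019) use an intercept, gender, log age and squared log age as fixed effects, with a random intercept and a random slope in log age. The gender and quadratic age coefficients are unconfounded, so Theorem 1 applies to them. By Theorem 2, inference on the other two coefficients needs further distributional assumptions.

**Example 2: Arbitrary serial dependence.** Suppose visits follow a finite schedule and some are missed, independently of the latent curves. Let $b_i$ collect the deviation curves at all scheduled visits, and let $Z_i$ select the observed visits. Theorem 1 then allows any dependence across visits and locations. It covers contrasts that are estimable after adjusting for visit, such as treatment-by-visit effects.

**Example 3: Failure without a correction.** Take $M=T_i=1$ and compare two groups containing 5% and 95% of the subjects. Let $b_i=0$, and let the errors be centered Bernoulli variables with success probability $8/n$.

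Suppose there are $k\ge4$ successes, all in the larger group, whose size is $n'$. The difference in means then has error $k/n'$. The 95% Gaussian wild bootstrap interval has half-width at most $1.96\sqrt k/n'$, so it misses the target. The probability of this event tends to

$$
e^{-0.4}P\{\mathrm{Poisson}(7.6)\ge4\}>0.63 .
$$

**Example 4: A design with no linear invariance.** Take $M=T_i=1$, $X_i=(1,t_i,t_i^2)$ and $Z_i=(1,t_i)$, with distinct $t_i$. Suppose $\sum_i a_iu_i$ and $\sum_i a_i'u_i$ have the same distribution under every model in $\mathcal P$. We show that $a=a'$.

Take $e_i=0$ and $b_i=v\xi_i$, with $\xi_i$ centered exponential. Equality of cumulants gives

$$
\sum_i(a_iZ_iv)^j=\sum_i(a_i'Z_iv)^j\qquad\text{for all } j\ge2 \text{ and all } v.
$$

The nonzero vectors among the $a_iZ_i$ and among the $a_i'Z_i$ therefore form the same multiset. Since the $Z_i$ have distinct directions, $a=a'$.

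Thus no nontrivial permutation, sign change or rotation preserves the error distribution, even after a projection. Nevertheless, the quadratic coefficient is unconfounded in every block of three subjects, and Theorem 1 applies. So does Theorem 3 when (A.2)–(A.4) hold.

## Bibliography

Arlot, S., Blanchard, G., and Roquain, E. (2010), "Some nonasymptotic results on resampling in high dimension, I: Confidence regions," *Annals of Statistics*, 38, 51–82.

Austern, M. and Mackey, L. (2022), "Efficient concentration with Gaussian approximation," arXiv preprint.

Bahadur, R. R. and Savage, L. J. (1956), "The nonexistence of certain statistical procedures in nonparametric problems," *Annals of Mathematical Statistics*, 27, 1115–1122.

Bastian, P. (2026), "Fair confidence bands for rough functional data," arXiv:2612.14908.

Canay, I. A., Romano, J. P., and Shaikh, A. M. (2017), "Randomization tests under an approximate symmetry assumption," *Econometrica*, 85, 1013–1030.

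Chatterjee, S. (2005), "A simple invariance theorem," arXiv preprint.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2017), "Central limit theorems and bootstrap in high dimensions," *Annals of Probability*, 45, 2309–2352.

Cui, E., Leroux, A., Smirnova, E., and Crainiceanu, C. M. (2022), "Fast univariate inference for longitudinal functional models," *Journal of Computational and Graphical Statistics*, 31, 219–230.

Derumigny, A., Girard, L., and Guyonvarch, Y. (2025), "Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions," arXiv preprint.

D'Haultfœuille, X. and Tuvaandorj, P. (2024), "A robust permutation test for subvector inference in linear regressions," *Quantitative Economics*, 15, 27–87.

Guan, L. (2024), "A conformal test of linear models via permutation-augmented regressions," *Annals of Statistics*, 52, 2059–2080.

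Ibragimov, R. and Müller, U. K. (2010), "t-statistic based correlation and heterogeneity robust inference," *Journal of Business & Economic Statistics*, 28, 453–468.

Latała, R. and Oleszkiewicz, K. (1999), "Gaussian measures of dilatations of convex symmetric sets," *Annals of Probability*, 27, 1922–1938.

Lei, L. and Bickel, P. J. (2021), "An assumption-free exact test for fixed-design linear models with exchangeable errors," *Biometrika*, 108, 397–412.

Liebl, D. and Reimherr, M. (2023), "Fast and fair simultaneous confidence bands for functional parameters," *Journal of the Royal Statistical Society, Series B*, 85, 842–868.

Park, S. Y., Staicu, A.-M., Xiao, L., and Crainiceanu, C. M. (2018), "Simple fixed-effects inference for complex functional models," *Biostatistics*, 19, 137–152.

Romano, J. P. and Wolf, M. (2000), "Finite sample nonparametric inference and large sample efficiency," *Annals of Statistics*, 28, 756–778.

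Spector, A., Barber, R. F., and Candès, E. (2025), "Mosaic inference on panel data," arXiv preprint.

Telschow, F. J. E. and Schwartzman, A. (2022), "Simultaneous confidence bands for functional data using the Gaussian kinematic formula," *Journal of Statistical Planning and Inference*, 216, 70–94.

Winkler, A. M., Webster, M. A., Vidaurre, D., Nichols, T. E., and Smith, S. M. (2015), "Multi-level block permutation," *NeuroImage*, 123, 253–268.

Zhu, H., Chen, K., Luo, X., Yuan, Y., and Wang, J.-L. (2019), "FMEM: Functional mixed effects models for longitudinal functional responses," *Statistica Sinica*, 29, 2007–2033.

## Appendix

### A Smooth Sign Test

For $\kappa>0$, $v\in\mathbb R^M$ and $t\in\mathbb R$, define

$$
\Lambda(v)=\sum_{j=1}^M\big(e^{\kappa v_j}+e^{-\kappa v_j}\big),\qquad
g(z)=\frac{e^z}{1+e^z},\qquad
\psi(v,t)=g\{\log\Lambda(v)-t\}.
$$

Then

$$
e^{\kappa\|v\|-t}\le\frac{\psi(v,t)}{1-\psi(v,t)}\le2Me^{\kappa\|v\|-t}. \tag{B.1}
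$$

Lindeberg replacement for a smoothed maximum is used by Chatterjee (2005) and Chernozhukov et al. (2017). We apply it to a statistic and its bootstrap critical value together.

**Lemma 1.** *Let $D_1,\ldots,D_K$ be independent centered vectors in $\mathbb R^M$, with $\Gamma=\sum_kE\|D_k\|^3<\infty$. Write $S=\sum_kD_k$ and $S_\epsilon=\sum_k\epsilon_kD_k$. For $\gamma\in(0,1)$, let $\hat t$ be the unique solution of $E_\epsilon\psi(S_\epsilon,\hat t)=\gamma$. Then*

$$
|E\psi(S,\hat t)-\gamma|\le\kappa^3\Gamma/4 .
$$

**Proof.** Fix vectors $v,v'$. Put $a=\kappa\|v'\|$ and $f(\tau)=\log\Lambda(v+\tau v')$. The derivatives of $f$ are cumulants of a variable bounded by $a$, so

$$
|f'|\le a,\qquad 0\le f''\le a^2,\qquad |f'''|\le2a^3 .
$$

Also $|g'|\le1/4$, $|g''|\le c_1=1/(6\sqrt3)$ and $|g'''|\le1/8$. By the chain rule,

$$
|\partial_\tau^3\psi(v+\tau v',t)|\le\big(\tfrac58+3c_1\big)a^3,\qquad
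|\partial_t\{\nabla\psi(v,t)^Tv'\}|\le c_1a, \tag{B.2}
$$

where $\nabla$ acts on $v$.

We first show that one summand has only a second-order effect on $\hat t$. Write $f(\pm1)=f(0)+h_0\pm h_1$, where $0\le h_0\le a^2/2$ and $|h_1|\le a$. The odds of the probability $\{g(z+h_1)+g(z-h_1)\}/2$ equal

$$
e^z\,\frac{\cosh h_1+e^z}{1+e^z\cosh h_1}.
$$

The fraction lies between $1/\cosh h_1$ and $\cosh h_1$, and $\log\cosh h_1\le a^2/2$. Hence

$$
\psi(v,t+a^2)\le\tfrac12\{\psi(v+v',t)+\psi(v-v',t)\}\le\psi(v,t-a^2). \tag{B.3}
$$

Let $\hat t_k$ be the value of $\hat t$ when $D_k$ is replaced by zero. Apply (B.3) with $v'=D_k$, $v=\sum_{l\ne k}\epsilon_lD_l$ and $t=\hat t$, and average over the signs. Since $\psi$ is strictly decreasing in $t$,

$$
|\hat t-\hat t_k|\le\kappa^2\|D_k\|^2. \tag{B.4}
$$

By definition, $E\psi(S_\epsilon,\hat t)=\gamma$. We pass from $S$ to $S_\epsilon$ by introducing one sign at a time. Put $v_k=\sum_{l<k}\epsilon_lD_l+\sum_{l>k}D_l$. Then

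$$
E\psi(S,\hat t)-\gamma=\sum_k\tfrac12E\{\psi(v_k+D_k,\hat t)-\psi(v_k-D_k,\hat t)\}.
$$

The quadratic Taylor terms cancel in each difference. By (B.2) and (B.4), the $k$-th summand differs from $E\{\nabla\psi(v_k,\hat t_k)^TD_k\}$ by at most

$$
\big\{\tfrac16\big(\tfrac58+3c_1\big)+c_1\big\}\kappa^3E\|D_k\|^3\le\tfrac14\kappa^3E\|D_k\|^3 .
$$

Finally, $E\{\nabla\psi(v_k,\hat t_k)^TD_k\}=0$, because $D_k$ is centered and independent of $(v_k,\hat t_k)$. ∎

**Lemma 2.** *In the setting of Lemma 1, let*

$$
\Delta=\log(2M/\delta^2)\Big(\frac{\Gamma}{4\delta}\Big)^{1/3}.
$$

*Each of $P_\epsilon(\|S_\epsilon\|+\Delta\ge\|S\|)$ and $P_\epsilon(\|S_\epsilon\|-\Delta\le\|S\|)$ is at most $\gamma$ with probability at most $\gamma+3\delta$, for every $\gamma\in[0,1]$.*

**Proof.** The claim is trivial unless $\Gamma>0$ and $\gamma+2\delta<1$. Choose $\kappa=(4\delta/\Gamma)^{1/3}$. The error in Lemma 1 is then at most $\delta$, and $\kappa\Delta=\log(2M/\delta^2)$.

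For the first probability, let $\hat t$ solve $E_\epsilon\psi(S_\epsilon,\hat t)=\gamma+\delta$. Suppose that $P_\epsilon(\|S_\epsilon\|+\Delta\ge\|S\|)\le\gamma$.

If $\kappa\|S\|<\hat t+\log(1/\delta)$, then (B.1) gives $\psi(S_\epsilon,\hat t)<\delta$ whenever $\|S_\epsilon\|+\Delta<\|S\|$. This makes $E_\epsilon\psi(S_\epsilon,\hat t)<\gamma+\delta$, a contradiction. Therefore $\kappa\|S\|\ge\hat t+\log(1/\delta)$, and $\psi(S,\hat t)\ge1/(1+\delta)$. By Markov's inequality and Lemma 1, this has probability at most

$$
(1+\delta)(\gamma+2\delta)\le\gamma+3\delta .
$$

For the second probability, let $\hat t$ solve $E_\epsilon\{1-\psi(S_\epsilon,\hat t)\}=\gamma+\delta$. If $P_\epsilon(\|S_\epsilon\|-\Delta\le\|S\|)\le\gamma$, the same reasoning gives $\kappa\|S\|\le\hat t-\log(2M/\delta)$. Thus $1-\psi(S,\hat t)\ge1/(1+\delta)$, and Markov's inequality gives the same bound. ∎

### An Observable Error Bound

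The next lemma replaces the unknown $\Gamma$ by its empirical counterpart. It needs no relation between the scales of different summands.

**Lemma 3.** *Let $D_1,\ldots,D_K$ be independent centered vectors in $\mathbb R^M$. Suppose each is uniformly distributed on a list of at most $d$ points, repetitions allowed. Define $L$ and $\lambda$ as in (2.4), and put $\Theta=(\sum_k\|D_k\|^3)^{1/3}$ and*

$$
\pi^+=P_\epsilon(\|S_\epsilon\|+\lambda\Theta\ge\|S\|),\qquad
\pi^-=P_\epsilon(\|S_\epsilon\|-\lambda\Theta\le\|S\|).
$$

*Then $P(\pi^\pm\le\gamma)\le\gamma+4\delta$ for every $\gamma\in[0,1]$.*

**Proof.** Let $\rho_k$ be the largest possible value of $\|D_k\|$. Then $P(\|D_k\|=\rho_k)\ge1/d$. Let $H$ index the $\min(K,L)$ largest $\rho_k$; this set is nonrandom.

Write $S'$ and $S'_\epsilon$ for the sums over $k\notin H$, and put $\Gamma=\sum_{k\notin H}E\|D_k\|^3$. By Hölder's inequality,

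$$
\max\{\|S-S'\|,\|S_\epsilon-S'_\epsilon\|\}\le\sum_{k\in H}\|D_k\|\le L^{2/3}\Theta. \tag{B.5}
$$

If $\Gamma=0$, this gives $\pi^\pm=1$, and we are done.

Otherwise $|H|=L$ and $\rho=\min_{k\in H}\rho_k>0$. The variables

$$
Y_k=\min(\|D_k\|/\rho,1)^3
$$

are independent and lie in $[0,1]$. For $k\in H$, we have $EY_k\ge1/d$. For $k\notin H$, we have $Y_k=\|D_k\|^3/\rho^3$. Thus $\omega=\sum_kEY_k$ satisfies

$$
\omega\ge\max(L/d,\ \Gamma/\rho^3).
$$

The multiplicative Chernoff bound gives $P(\sum_kY_k\le\omega/2)\le e^{-\omega/8}\le\delta$. Outside this event,

$$
\Theta^3\ge\rho^3\sum_kY_k\ge\Gamma/2 .
$$

Let $\Delta$ be as in Lemma 2 for the summands outside $H$. When $\Gamma\le2\Theta^3$, we have $\Delta+2L^{2/3}\Theta\le\lambda\Theta$. By (B.5), it follows that

$$
\pi^+\ge P_\epsilon(\|S'_\epsilon\|+\Delta\ge\|S'\|),\qquad
\pi^-\ge P_\epsilon(\|S'_\epsilon\|-\Delta\le\|S'\|).
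$$

Apply Lemma 2 and add the exceptional probability $\delta$. ∎

### Proof of Theorem 1

Fix the design, and put $D_k=\hat\theta_k-\theta$. By (2.3), $D_k$ is a linear function of the latent curves in block $k$.

In each block, apply a uniformly random cyclic shift to its $m_k$ random effects and an independent one to its $N_k$ error curves. Use independent shifts in different blocks, and leave the pilot subjects unchanged. Assumption (A.1) continues to hold for the nonpilot curves given the pilot curves, so these shifts do not change the distribution of the data. It therefore suffices to prove (i) for the shifted data, conditionally on the original latent curves.

Under this conditioning, the estimators are fixed linear maps and the $D_k$ are independent. Each $D_k$ is uniform on a list of $m_kN_k\le d$ points.

Averaging over the shifts replaces every random effect in block $k$ by the block average $\bar b_k$, and every error curve by the block average $\bar e_k$. Thus $ED_k$ is the value of the block estimator on the curves $Z_i\bar b_k+\bar e_k\mathbf 1$. This is zero by (2.3), so Lemma 3 applies.

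Put $r=\|\hat\theta-\theta\|$. Then $\|S\|=Kr$. Since $D_k=\hat D_k+\hat\theta-\theta$,

$$
\Big|\,\|S_\epsilon\|-\Big\|\sum_k\epsilon_k\hat D_k\Big\|\,\Big|\le\Big|\sum_k\epsilon_k\Big|\,r,
\qquad \Theta\le\hat\Theta+K^{1/3}r .
$$

Comparing with (2.5), we obtain

$$
\|S_\epsilon\|+\lambda\Theta\ge\|S\|\ \Longrightarrow\ R^+_\epsilon\ge r,
\qquad
\|S_\epsilon\|-\lambda\Theta\le\|S\|\ \Longrightarrow\ R^-_\epsilon\le r. \tag{B.6}
$$

Hence $r>r^+(\gamma)$ implies $\pi^+\le1-\gamma$, and $r<r^-(\gamma)$ implies $\pi^-\le\gamma$. Lemma 3 proves (i).

For (ii), take $\lambda=0$. Given the $D_k$ up to sign, $S$ has the same distribution as $S_\epsilon$. Thus $P(\pi^\pm\le\gamma)\le\gamma$, and (B.6) finishes the proof. ∎

To verify the claim of Section 2.3, let $j=\lceil\gamma(Q+1)\rceil\le Q$ and define

$$
h(p)=P\{\mathrm{Binomial}(Q,1-p)\ge j\}.
$$

By (B.6), the simulated band misses with probability at most $Eh(\pi^+)$. The function $h$ decreases from one to zero and has integral $1-j/(Q+1)\le1-\gamma$. Therefore

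$$
Eh(\pi^+)=-\int_0^1P(\pi^+\le p)h'(p)\,dp\le1-\gamma+4\delta .
$$

### Proof of Theorem 2

Choose $v,\mu,\nu$ as in (2.2), scaled so that $c^Tv=1$, and fix a model in $\mathcal P$. Let $\tau>0$, and let $B_i$ and $B_{ij}$ be independent Bernoulli variables with success probability $\varepsilon$. Define

$$
\beta'=\beta+\tau v,\qquad
b_i'=b_i+\tau\mu(B_i/\varepsilon-1),\qquad
e_{ij}'=e_{ij}+\tau\nu(B_{ij}/\varepsilon-1).
$$

The new model belongs to $\mathcal P$ and has target $\theta+\tau$. When all the Bernoulli variables vanish, the two models produce identical data.

Under the original model, the band therefore covers $\theta+\tau$ with probability at least $1-\alpha-(n+\sum_iT_i)\varepsilon$. Letting $\varepsilon\downarrow0$, we find that its upper limit is at least $\theta+\tau$ on all of $\mathcal S_0$ with probability at least $1-\alpha$. These events decrease with $\tau$, and letting $\tau\to\infty$ proves the theorem. ∎

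### Proof of Theorem 3

We write $\ell_n$ for a quantity bounded by a fixed power of $\log n$, which may change from line to line. A term is *negligible* if its norm is $O_p(m^{-a})$ for some $a>0$. Note that $m$ exceeds every power of $\log n$, whereas $m$ and $\lambda$ are $n^{o(1)}$.

For independent centered $Y_i\in\mathbb R^J$ and $1\le p\le3$, symmetrization and the maximal inequality for sub-Gaussian variables give

$$
E\Big\|\sum_iY_i\Big\|^p\le C\{\log(2J)\}^{p/2}E\Big(\sum_i\|Y_i\|^2\Big)^{p/2}. \tag{B.7}
$$

The last expectation is at most $\sum_iE\|Y_i\|^p$ when $p\le2$. It is at most $\{\sum_i(E\|Y_i\|^p)^{2/p}\}^{p/2}$ when $p\ge2$.

**Step 1: The weights.** By (B.7), the pilot least squares estimator has uniform error $O_p(\ell_nn_0^{-1/2})$.

In Step (I), restrict $(A,a)$ to the orthogonal complement of the subspace on which $Z_iAZ_i^T+aI=0$ almost surely. This changes no fitted matrix. On that complement, the normal matrix divided by $n_0$ has a nonsingular limit. Applying (B.7) with $p=q/2$ to the centered products $u_i(s)u_i(s)^T-V_i(s)$ in the normal equations gives

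$$
\max_{i,s}\|\hat V_i(s)-V_i(s)\|=O_p(\ell_nn_0^{2/q-1}).
$$

Let $\mathcal I(s)=E\{X_i^TV_i(s)^{-1}X_i\}$. Its eigenvalues, like those of $V_i(s)$, are uniformly bounded above and away from zero. Hoeffding's inequality and a union bound over blocks and locations give

$$
\max_{k,s}\Big\|\frac1m\sum_{i\in I_k}X_i^TV_i(s)^{-1}X_i-\mathcal I(s)\Big\|=O_p(\ell_nm^{-1/2}).
$$

With probability tending to one, every block therefore has a design of full rank. By (A.2), no block is then discarded, regression on $\bar X_i$ reduces to regression on $X_i$, and $Km=n-O(\sqrt n)$.

Put $w_i(s)=V_i(s)^{-1}X_i\mathcal I(s)^{-1}c$. On an event determined by the design and pilot data, whose probability tends to one,

$$
D_k(s)=\frac1m\sum_{i\in I_k}\hat w_i(s)^Tu_i(s),\qquad
\max_{i,s}\|\hat w_i(s)-w_i(s)\|\le m^{-1/3}. \tag{B.8}
$$

Here the $\hat w_i$ depend only on the design and pilot data.

**Step 2: Linear expansions.** Define

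$$
\xi_i(s)=w_i(s)^Tu_i(s),\qquad \zeta_k=m^{-1/2}\sum_{i\in I_k}\xi_i .
$$

The $\zeta_k$ are i.i.d. and centered, with covariance $\Omega=\operatorname{cov}(\xi_i)$. Their variances $c^T\mathcal I(s)^{-1}c$ are bounded away from zero, and $E\|\zeta_k\|^q\le\ell_n$ by (B.7).

Condition on the design and pilot data, on the event in (B.8). The remainders $\sqrt mD_k-\zeta_k$ are independent and centered. The $q$-th moments of their norms are at most $\ell_nm^{-q/3}$. Another application of (B.7) gives

$$
\sqrt n(\hat\theta-\theta)=K^{-1/2}\sum_k\zeta_k+\text{negligible}. \tag{B.9}
$$

The weights of $\theta^*$ satisfy the same approximation as in (B.8). The subjects outside the blocks contribute $O_p(\ell_nn^{-1/4})$ to $\sqrt n(\theta^*-\theta)$. Thus (B.9) also holds with $\theta^*$ in place of $\hat\theta$, which proves (i).

The argument for (B.9) is unchanged when the blocks are multiplied by independent signs. In addition,

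$$
\frac{\sqrt n}{K}\Big|\sum_k\epsilon_k\Big|\,\|\hat\theta-\theta\|=O_p(\ell_nK^{-1/2}).
$$

Since $\hat\Theta\le2\Theta\le2(\sum_k\|D_k\|^q)^{1/q}$, we also have

$$
\frac{\sqrt n\,\lambda\hat\Theta}{K}=O_p(\lambda\ell_nK^{1/q-1/2}).
$$

Both terms are negligible because $q>2$. The denominator of $R^+_\epsilon$ is $K\{1+O_p(K^{-1/2})\}$. Hence, jointly over the data and signs,

$$
\sqrt nR^+_\epsilon=\Big\|K^{-1/2}\sum_k\epsilon_k\zeta_k\Big\|+\text{negligible}. \tag{B.10}
$$

**Step 3: Gaussian approximation.** Let $G\sim N(0,\Omega)$ and $F(r)=P(\|G\|\le r)$. Use $\psi$ with $\kappa=m$. Its second-order Taylor remainder for an increment $v'$ is at most

$$
C\min(\kappa^2\|v'\|^2,\kappa^3\|v'\|^3)\le C\kappa^q\|v'\|^q .
$$

Replacing the summands successively by Gaussian vectors with the same covariance gives

$$
\sup_t\Big|E\psi\Big(K^{-1/2}\sum_k\zeta_k,t\Big)-E\psi(G,t)\Big|\le\ell_nm^qK^{1-q/2}\to0 .
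$$

Conditionally on the data, the same replacement compares $K^{-1/2}\sum_k\epsilon_k\zeta_k$ with a Gaussian vector of covariance $\hat\Omega=K^{-1}\sum_k\zeta_k\zeta_k^T$. The error is $O_p(\ell_nm^qK^{1-q/2})$.

By (B.7) with $p=q/2$, we have $\|\hat\Omega-\Omega\|=O_p(\ell_nK^{2/q-1})$. Since $\sum_{j,l}|\partial_j\partial_l\psi|\le C\kappa^2$, Gaussian interpolation bounds the effect of replacing $\hat\Omega$ by $\Omega$ by $Cm^2\|\hat\Omega-\Omega\|=o_p(1)$, uniformly in $t$.

By (B.1), $\psi(v,\kappa r)$ is within $1/n$ of $1(\|v\|>r)$ unless

$$
\big|\|v\|-r\big|\le\log(2Mn)/m .
$$

Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1) implies that a centered Gaussian vector whose variances are at least $\sigma^2$ satisfies

$$
F(r+\varepsilon)-F(r)\le C\varepsilon\sigma^{-1}\sqrt{\log(2M)} .
$$

Thus neither the smoothing nor the negligible terms affect the limiting distribution functions. By (B.9), the distribution functions of $\sqrt n\|\hat\theta-\theta\|$ and $\sqrt n\|\theta^*-\theta\|$ differ uniformly from $F$ by $o(1)$. By (B.10) and Markov's inequality, the conditional distribution function of $\sqrt nR^+_\epsilon$ differs uniformly from $F$ by $o_p(1)$.

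**Step 4: Quantiles.** Fix a small $\varepsilon>0$. Since $\delta\to0$, Step 3 shows that, with probability tending to one, both $\sqrt n\,\hat r$ and $\sqrt n\,r^*$ lie in

$$
\big[F^{-1}(1-\alpha-\varepsilon),\ F^{-1}(1-\alpha+\varepsilon)\big]. \tag{B.11}
$$

As $F$ is continuous, the coverage probability is within $\varepsilon+o(1)$ of $1-\alpha$. This proves (iii).

For (ii), we use the following inequality of Latała and Oleszkiewicz (1999). Let $B$ be closed, convex and symmetric, and let $N$ be standard normal. If $P(G\in B)=P(|N|\le z)$, then $P(G\in\tau B)\ge P(|N|\le\tau z)$ for all $\tau\ge1$.

Taking $B$ to be a cube shows that the ratio of the endpoints in (B.11) is at most

$$
\frac{\Phi^{-1}\{1-(\alpha-\varepsilon)/2\}}{\Phi^{-1}\{1-(\alpha+\varepsilon)/2\}},
$$

where $\Phi$ is the standard normal distribution function. This bound does not depend on $M$ or $\Omega$, and it tends to one as $\varepsilon\downarrow0$. Hence $\hat r/r^*\to1$ in probability. ∎
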